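\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{\textbf{The Computational Price of Privately Releasing the $M$ Most Relevant SNPs: A Nearly Linear Gap for Rare Variants under the Exponential Time Hypothesis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard $\epsilon$-differentially private method for reporting the $M$ most relevant SNPs of a genome-wide association study perturbs each $\chi^2$-statistic with noise proportional to $M$. We ask whether the resulting factor $M$ in the sample size can be removed. Consider $M$ rare variants of large effect, each carried by at least a fraction $f$ of the cases, among $M'$ SNPs whose carriers do not overlap too much. For fixed $\epsilon$, an exponential-time $\epsilon$-differentially private mechanism finds these variants from $O(f^{-1}\log M')$ individuals, and the standard method finds them from $M$ times as many. Under the randomized Exponential Time Hypothesis, we prove that almost all of this factor is unavoidable in polynomial time. For every $\zeta>0$, with suitable constants in the effect and overlap conditions, no polynomial-time $\epsilon$-differentially private mechanism finds even a fixed fraction of the variants in every such population from $M^{1-\zeta}/f$ individuals, even when $\log M'\le\log^2M$. We also give nearly matching bounds for $(\epsilon,\exp(-M^\alpha))$-differential privacy, $0<\alpha\le1$. Finally, under the bipartite planted clique conjecture, noisy ranking of allele frequency differences is optimal in the same sense for common variants in weak linkage disequilibrium with effects $M^{-b}$, $1/2<b<1$.
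\end{abstract}

\section{Introduction}

After Homer et al.~\cite{Homer} argued that aggregate allele frequencies can reveal who took part in a genome-wide association study (GWAS), Uhler, Slavkovi\'c and Fienberg~\cite{USF} proposed to release GWAS results under differential privacy~\cite{DMNS}. Their main algorithm, adapted from Bhaskar et al.~\cite{Bhaskar}, adds Laplace noise to the $\chi^2$-statistic of every single nucleotide polymorphism (SNP) and reports the $M$ SNPs that rank highest. The noise is proportional to $M$. Their simulations called for large studies, particularly at low allele frequencies, and they suggested that a joint analysis of the SNPs might do better.

Later work changed the score or the sampling step, e.g., see~\cite{Gillenwater,JS,SB,Yu}. For arbitrary data the factor $M$ cannot be removed under $\epsilon$-differential privacy, by a packing argument in the style of Hardt and Talwar~\cite{HT}. That argument, however, uses data in which the same few individuals carry the evidence for all $M$ associations. If different individuals carry different variants, it gives no reason to pay a factor $M$. The lower bounds in~\cite{BU,GuCai,SU} are also information-theoretic, so they do not distinguish a fast ranking from an exhaustive joint analysis.

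Much less is known about running time. The cryptographic hardness results in~\cite{BZ,UV} concern learning and synthetic data. Georgiev and Hopkins~\cite{GH} obtained computational lower bounds from group privacy, an idea that we also use. Their bounds, for sparse mean estimation and for learning parities, apply to mechanisms with an extremely small failure probability. In the other direction, Chen et al.~\cite{CSS} recently showed for several structured problems that the privacy cost of exponential-time mechanisms can be attained in polynomial time.

Here we show that a joint analysis can remove the factor $M$ entirely, and that under standard hardness assumptions no efficient analysis can do so. Our lower bounds hold at success probability $1/2$, and for finding any fixed fraction of the associated SNPs. Write $M'$ for the total number of SNPs and fix $\epsilon$. We obtain the following results.
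\begin{itemize}
\item For rare variants of large effect, with carrier frequency at least $f$ among the cases and limited overlap between carriers, an exponential-time $\epsilon$-differentially private mechanism succeeds with $O(f^{-1}\log M')$ individuals. The algorithm of~\cite{USF} succeeds with $O(Mf^{-1}\log M')$.
\item Our main result, Theorem~\ref{thm:main}, is that under the randomized Exponential Time Hypothesis, $M^{1-\zeta}/f$ individuals do not suffice for any polynomial-time $\epsilon$-differentially private mechanism. Here $\zeta>0$ is arbitrary, the constants in the effect and overlap conditions depend on $\zeta$, and $\log M'\le\log^2M$. Thus a worst-case assumption about satisfiability yields a nearly maximal gap for a statistical problem which is solved by sorting when privacy is not required.
\item In the same setting, $(\epsilon,\exp(-M^\alpha))$-differential privacy costs efficient mechanisms a factor $M^{\alpha}$, up to $M^\zeta$, for $0<\alpha\le 1$. In contrast, $\delta=1/M'$ allows $O(f^{-1}\log M')$ individuals in polynomial time.
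\item For common variants in weak linkage disequilibrium, with effects $\beta=M^{-b}$, $1/2<b<1$, and $M'=M^3$, about $M^{2b}$ individuals suffice in exponential time. Under the bipartite planted clique conjecture, polynomial time requires nearly $M^{1+b}$. Noisy ranking of allele frequency differences attains this exponent.
\end{itemize}
The lower bounds are asymptotic in $M$ and refer to the worst population in the stated class.

Section 2 sets up the model. Section 3 gives the mechanisms for rare variants, and Section 4 proves the main lower bound. Section 5 treats common variants.

\section{Main Definitions and Notation}

A study consists of $N=2n$ individuals, $n$ cases and $n$ controls, typed at $M'>M$ SNPs. A genotype is the number of minor alleles, $0$, $1$ or $2$. Two data sets are \emph{neighbors} if they differ only in the genotypes of one individual. Throughout, $0<\epsilon\le1$, logarithms are natural, and $C$ and $c$ are positive absolute constants whose values may change.

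\begin{defn}
A mechanism $\K$ is $(\epsilon,\delta)$-\emph{differentially private} if
$$\Pr(\K(X)\in E)\le e^\epsilon\Pr(\K(X')\in E)+\delta$$
for all neighbors $X,X'$ and all sets $E$ of outputs. For $\delta=0$ it is $\epsilon$-\emph{differentially private}.
\end{defn}

If $X$ and $Y$ differ in at most $h$ individuals, iterating the definition gives
\begin{equation}\label{eq:group}
\Pr(\K(X)\in E)\le e^{\epsilon h}\big(\Pr(\K(Y)\in E)+\delta/\epsilon\big).
\end{equation}
The \emph{sensitivity} of a statistic is its largest change between neighbors. If every output $A$ has a score $D(A)$ of sensitivity at most $L$, then drawing $A$ with probability proportional to $\exp(-\epsilon D(A)/(2L))$ is $\epsilon$-differentially private. This is the \emph{exponential mechanism}~\cite{MT}.

A \emph{population} is a pair $(P_0,P_1)$ of distributions on $\{0,1,2\}^{M'}$. The controls and the cases are independent draws from $P_0$ and $P_1$, respectively. A SNP is \emph{null} if its genotype has the same distribution under both. For a set $J$ of SNPs, $P_y(J)$ is the probability under $P_y$ of carrying a minor allele at one or more SNPs of $J$. We write $P_y(j)$ for $P_y(\{j\})$.

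\begin{defn}\label{def:rare}
For $f>0$ and $\kappa\ge1$, the class $\mathcal R(M',M,f,\kappa)$ consists of the populations with the following two properties.
\begin{enumerate}
\item[(R1)] There is a set $S$ of $M$ SNPs such that $P_1(j)\ge f$ and $P_0(j)\le f/(4\kappa^2)$ for $j\in S$, and all other SNPs are null.
\item[(R2)] For $y\in\{0,1\}$ and every set $J$ of at most $M$ SNPs,
$$P_y(J)\ge\frac1\kappa\sum_{j\in J}\min\{P_y(j),f\}.$$
\end{enumerate}
\end{defn}

Condition (R2) says that pooling rare variants accumulates carriers, up to a factor $\kappa$. This is the premise of collapsing tests~\cite{LiLeal}. Independent SNPs satisfy it with $\kappa=2$ whenever $Mf\le1$.

Our mechanisms receive the data and the parameters of the class, and return a list of at most $M$ SNPs. Privacy is required for all data sets. Polynomial time means polynomial in the length of the input.

\begin{defn}
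A mechanism \emph{recovers} a class if, for every population in it, the list equals $S$ with probability at least $0.9$. It $\gamma$-\emph{recovers} the class if, for every population in it, the list contains at least $\gamma M$ members of $S$ with probability at least $1/2$.
\end{defn}

The \emph{randomized Exponential Time Hypothesis} (ETH) states that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$. The formulation in terms of clauses follows from the one in terms of variables by~\cite{IPZ}.

\section{Privacy-Preserving Methodology}

In this section we bound the sample size for noisy ranking, and then for a joint analysis. The tools are standard. The bounds are the benchmarks for Section 4.

\subsection{Release Based on $\chi^2$-Statistics}

If $a_g$ cases and $b_g$ controls have genotype $g$ at a SNP, its $\chi^2$-statistic is
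$$\chi^2=\sum_{g=0}^2\frac{(a_g-b_g)^2}{a_g+b_g},$$
where an empty row contributes zero. The partial derivatives of each term lie in $[-3,1]$. Changing one individual lowers one count and raises another, so the sensitivity is at most $4$. For positive margins the exact value is $4N/(N+2)$~\cite{USF}. Algorithm~\ref{alg:rank} is the selection step of the main algorithm of~\cite{USF}.

\begin{algorithm}[h]
\caption{Noisy Ranking \cite{Bhaskar,USF}}\label{alg:rank}
\textbf{Input:} A statistic of sensitivity at most $L$ for each SNP.\\
\textbf{Output:} A list of $M$ SNPs.
\begin{enumerate}
\item Add independent Laplace noise of scale $4ML/\epsilon$ to every statistic.
\item Return the $M$ SNPs with the largest noisy values.
\end{enumerate}
\end{algorithm}

The algorithm is $\epsilon$-differentially private. Indeed, if a noise vector selects $A$ on one data set, then raising its coordinates in $A$ by $2L$ selects $A$ on any neighbor, and this changes the density by a factor of at most $e^{\epsilon/2}$.

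\begin{thm}\label{thm:rank}
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:rank}, applied to the $\chi^2$-statistics, recovers $\mathcal R(M',M,f,\kappa)$ if $N\ge CM\log M'/(\epsilon f)$.
\item[(b)] For $0<\delta<1$, a polynomial-time $(\epsilon,\delta)$-differentially private mechanism recovers this class if $N\ge C\log(M'/\delta)/(\epsilon f)$.
\end{enumerate}
\end{thm}

\begin{proof}
At a null SNP, $a_g$ is hypergeometric given $a_g+b_g$. By Hoeffding's inequality, each term of $\chi^2$ exceeds $x$ with probability at most $2e^{-x/2}$. So with probability at least $0.99$, all null SNPs have $\chi^2\le6\log(600M')$.

At a SNP of $S$, let $a$ and $b$ be the numbers of carriers among cases and controls. By Chernoff's inequality, $a\ge3nf/4$ and $b\le nf/2$ except with probability $2e^{-cnf}$. The Cauchy--Schwarz inequality then gives $\chi^2\ge(a-b)^2/(a+b)\ge nf/20$. With probability at least $0.99$, every noise term is at most $(16M/\epsilon)\log(100M')$ in absolute value. This proves (a).

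For (b) we use propose-test-release~\cite{DL,TS}. Let $G$ be the gap between the $M$th and the $(M+1)$st largest statistics. It has sensitivity at most $8$. Add Laplace noise of scale $8/\epsilon$ to $G$. If the result exceeds $8+(8/\epsilon)\log(1/\delta)$, return the exact top $M$ SNPs, and otherwise return the empty list. If $G>8$ on one of two neighbors, both have the same top set, and privacy follows from the Laplace mechanism. Otherwise each returns a nonempty list with probability at most $\delta$. The bounds above give $G\ge nf/20-6\log(600M')$, and recovery follows.
\end{proof}

\subsection{Release Based on a Joint Analysis}

Let $n_0(J)$ and $n_1(J)$ be the numbers of controls and cases who carry a minor allele somewhere in $J$. These counts have sensitivity at most one, however large $J$ is. Algorithm~\ref{alg:joint} uses them to score whole lists.

\begin{algorithm}[h]
\caption{$\epsilon$-Differentially Private Joint Selection}\label{alg:joint}
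\textbf{Input:} The data and the parameters $M,f,\kappa$.\\
\textbf{Output:} A list of $M$ SNPs.
\begin{enumerate}
\item Put $\tau_0=f/(4\kappa^2)$ and $\tau_1=f/(2\kappa)$. For every set $A$ of $M$ SNPs compute
$$D(A)=\max_{J\subseteq A}\max\Big\{n_0(J)-\tfrac32n\tau_0|J|,\ \tfrac32n\tau_1|J|-n_1(J)\Big\}.$$
\item Draw $A$ with probability proportional to $\exp(-\epsilon D(A)/2)$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:joint}
Algorithm~\ref{alg:joint} is $\epsilon$-differentially private. It recovers $\mathcal R(M',M,f,\kappa)$ if $N\ge C\kappa^2\log M'/(\epsilon f)$.
\end{thm}

\begin{proof}
The score has sensitivity at most one, which gives privacy. Consider the implications
$$P_y(J)\le\tau_y|J|\ \Rightarrow\ n_y(J)\le\tfrac54n\tau_y|J|,\qquad
P_y(J)\ge2\tau_y|J|\ \Rightarrow\ n_y(J)\ge\tfrac74n\tau_y|J|.$$
Each fails with probability at most $\exp(-cn\tau_0|J|)$, and there are at most $(M')^h$ sets of size $h$. So with probability at least $0.99$ they hold for all $J$ and both $y$.

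For $J\subseteq S$, (R1) and (R2) give $P_0(J)\le\tau_0|J|$ and $P_1(J)\ge2\tau_1|J|$. Hence $D(S)=0$. Now let $|A\setminus S|=h\ge1$. Split $A\setminus S$ into the set $J^+$ of SNPs with carrier frequency at least $\tau_1$ and the remainder $J^-$. Then $P_0(J^+)\ge2\tau_0|J^+|$ by (R2), and $P_1(J^-)\le\tau_1|J^-|$. One of the two sets has at least $h/2$ members, so $D(A)\ge n\tau_0h/8$. The list $S$ has weight one, and all other lists have total weight at most
$$\sum_{h\ge1}(M')^{2h}\exp(-\epsilon n\tau_0h/16)\le0.01.\qedhere$$
\end{proof}

For fixed $\epsilon$ and $\kappa$, this sample size is within a logarithmic factor of the $1/f$ individuals needed to observe a variant of frequency $f$ at all. However, Algorithm~\ref{alg:joint} examines $\binom{M'}{M}$ lists.

\section{Evaluation of Methodology: The Limit of Efficient Release}

We now show that Theorem~\ref{thm:rank} is nearly the best that efficient mechanisms can achieve.

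\begin{thm}\label{thm:main}
Assume the randomized ETH. Fix $\epsilon,\gamma\in(0,1]$ and rational numbers $0<\zeta<\alpha\le1$, and put $\kappa=6\lceil3/\zeta\rceil$. No polynomial-time mechanism has the following property for all sufficiently large $M$, all $M'\le M^{\log M}$ and all rational $f\ge1/M'$: on
$$N=2\big\lceil M^{\alpha-\zeta}/f\big\rceil$$
individuals, it is $(\epsilon,\exp(-M^\alpha))$-differentially private and $\gamma$-recovers $\mathcal R(M',M,f,\kappa)$.

In particular, with $\alpha=1$, this rules out polynomial-time $\epsilon$-differentially private mechanisms with $N=2\lceil M^{1-\zeta}/f\rceil$.
\end{thm}

For large $M$, Algorithm~\ref{alg:joint} succeeds at all of these parameters, so the obstruction is purely computational. Smaller $N$ is ruled out as well, because a mechanism can ignore individuals.

The proof converts a formula into a population with a known set $S$. If the formula is unsatisfiable, the population belongs to $\mathcal R$, and the mechanism must find part of $S$. If it is satisfiable, there is a small group of controls without whom many null SNPs look exactly like the members of $S$. Privacy then forces the mechanism to fail. The reduction never has to find this group.

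\subsection{Decoy SNPs}

We first isolate the step that uses privacy.

\begin{lem}\label{lem:decoy}
Fix $\epsilon,\gamma,\alpha\in(0,1]$ and let $M\to\infty$. Let $S$ and $S'$ be disjoint sets of SNPs with $|S|=M$ and $|S'|\ge M^{5/4}$. Let $X$ be a random data set and $T$ a random set of individuals with $\E|T|=o(M^\alpha)$. Obtain $Y$ from $X$ by setting all genotypes of the individuals in $T$ to zero. Suppose that the distribution of $Y$ is invariant under permutations of the SNPs in $S\cup S'$.

If $\pi$ is an independent uniform permutation of all SNPs and $\K$ is $(\epsilon,\exp(-M^\alpha))$-differentially private, then
$$\Pr\big(|\K(\pi X)\cap\pi S|\ge\gamma M\big)\to0.$$
\end{lem}

\begin{proof}
For any permutation $\sigma$ of $S\cup S'$, the pair $(\sigma^{-1}Y,\pi\sigma)$ has the same distribution as $(Y,\pi)$. Hence $(\pi Y,\pi S)$ has the same distribution as $(\pi Y,\pi\sigma S)$. Take $\sigma$ uniform and independent. Given $Y$, $\pi$ and $\K(\pi Y)$, the set $\pi\sigma S$ is a uniform $M$-subset of a set with at least $M^{5/4}$ elements. It contains $\lceil\gamma M\rceil$ specified SNPs with probability at most $M^{-\gamma M/4}$. The list has at most $2^M$ subsets, so for large $M$,
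$$\Pr\big(|\K(\pi Y)\cap\pi S|\ge\gamma M\big)\le2^MM^{-\gamma M/4}\le e^{-M}.$$
Now condition on $(X,T,\pi)$, apply \eqref{eq:group} whenever $\epsilon|T|\le M^\alpha/2$, and average. The probability in the lemma is at most
$$\Pr\big(\epsilon|T|>M^\alpha/2\big)+e^{M^\alpha/2}\big(e^{-M}+e^{-M^\alpha}/\epsilon\big).$$
The first term tends to zero by Markov's inequality, and the second does too.
\end{proof}

\subsection{A Graph with a Large Clique or No Small Dense Subgraph}

We use the quasi-linear PCP theorem of Dinur~\cite{Dinur} in its bounded-occurrence form, as in~\cite{Manurangsi}. There are constants $\eta_0>0$ and $d_0$, and a polynomial-time map from a 3-CNF formula $\Phi$ with $m$ clauses to a 3-CNF formula $\Psi$ with $m(\log m)^{O(1)}$ clauses, in which each variable occurs in at most $d_0$ clauses. If $\Phi$ is satisfiable, so is $\Psi$. Otherwise every assignment falsifies at least a fraction $\eta_0$ of the clauses of $\Psi$.

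Let $\nu$ be the number of variables occurring in $\Psi$. After taking disjoint copies we may assume that $m\le\nu\le m(\log m)^{c_0}$ for a constant $c_0$ and large $m$. Put $\eta=\eta_0/(12d_0)$. If $\Phi$ is unsatisfiable, then
\begin{equation}\label{eq:pcp}
\begin{gathered}
\text{every assignment to at least $(1-\eta)\nu$ variables falsifies}\\
\text{at least $\eta\nu$ clauses with pairwise disjoint sets of variables.}
\end{gathered}
\end{equation}
Here a clause is falsified only if all of its variables are assigned. To see \eqref{eq:pcp}, complete the assignment arbitrarily. At least $\eta_0\nu/3$ clauses are false, and at most $d_0\eta\nu$ of them contain a newly assigned variable. Each clause meets at most $3d_0$ clauses, so a greedy choice gives $(\eta_0/3-d_0\eta)\nu/(3d_0)=\eta\nu$ disjoint ones.

All limits below are as $m\to\infty$. Define
\begin{gather*}
p=1/\lceil(\log m)^{c_0+1}\rceil,\qquad \mu=(1-p/2)^\nu,\qquad \Gamma=\exp(\eta p^3\nu/8),\\
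t=\lceil4\nu/\log\Gamma\rceil,\qquad \Delta=64t^2,\qquad M=2^{\lfloor p^7\nu\rfloor}.
\end{gather*}
Let $k\le M$ be an integer tending to infinity, and put $d=\lceil2k/\mu\rceil$. Since $t=\Theta(p^{-3})$, we have $M^{2t}=\exp(O(p^4\nu))=\Gamma^{o(1)}$. Therefore, for large $m$,
\begin{equation}\label{eq:sizes}
\log d=\Theta(p\nu)=o(m),\qquad M=d^{o(1)},\qquad \Delta=M^{o(1)},\qquad d\mu M^{2t}\le\Gamma^{1/2}.
\end{equation}

A random \emph{partial assignment} $\rho$ treats the variables independently. It gives each one the value $0$ with probability $p/2$, the value $1$ with probability $p/2$, and otherwise no value. We view $\rho$ as a set of pairs (variable, value), and call it \emph{valid} if it falsifies no clause. Draw independent copies $\rho_1,\dots,\rho_d$. Let $H$ be the graph on $\{1,\dots,d\}$ in which distinct $u,v$ are adjacent if $\rho_u$ and $\rho_v$ are both valid and give no variable opposite values.

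\begin{lem}\label{lem:graph}
The following holds with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, $H$ has a clique of size $k$.
\item[(b)] If $\Phi$ is unsatisfiable, every nonempty set of at most $M^2$ vertices induces a subgraph with a vertex of degree less than $\Delta$.
\end{enumerate}
\end{lem}

The graph and Step 1 below are variants of those of Manurangsi~\cite{Manurangsi}. Step 2 is the subsampling argument of Chalermsook et al.~\cite{CCK}. These two steps exclude large complete bipartite subgraphs, which alone would only bound the degree in (b) by a power of $M$. We add Step 3 to bring the bound down to $\Delta$. A comparable gap was obtained in~\cite{MRS} from a strong planted clique hypothesis.

\begin{proof}
Each $\rho_u$ is contained in a given satisfying assignment with probability $\mu$, and all such vertices are mutually adjacent. Since $d\mu\ge2k\to\infty$, Chernoff's inequality gives (a). Now let $\Phi$ be unsatisfiable.

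\emph{Step 1.} For a set $U$ of pairs (variable, value), put
$$w(U)=\Pr(\rho\text{ is valid and }\rho\subseteq U),\qquad U^*=\{(x,i):(x,1-i)\notin U\}.$$
Call $U$ \emph{small} if $w(U)\le\mu/\Gamma$. We claim that $U$ or $U^*$ is small.

Let $\nu_1$ be the number of variables with exactly one value in $U$. They have the same single value in $U^*$. Every other variable has both values in one of the two sets and no value in the other. Since $1-p\le(1-p/2)^2e^{-p^2/4}$,
$$\Pr(\rho\subseteq U)\Pr(\rho\subseteq U^*)=(1-p/2)^{2\nu_1}(1-p)^{\nu-\nu_1}\le\mu^2e^{-p^2(\nu-\nu_1)/4}.$$
If $\nu-\nu_1\ge\eta\nu$, this is at most $\mu^2/\Gamma^2$. Otherwise \eqref{eq:pcp} applies to the single values. Given $\rho\subseteq U$, the variables remain independent, and each of the $\nu_1$ variables receives its single value with probability at least $p/2$. So $\rho$ is valid with conditional probability at most $(1-p^3/8)^{\eta\nu}\le1/\Gamma$. The same holds given $\rho\subseteq U^*$. In both cases $w(U)w(U^*)\le\mu^2/\Gamma^2$, which proves the claim.

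\emph{Step 2.} There are $4^\nu$ sets $U$. By \eqref{eq:sizes}, the probability that some small set contains a valid $\rho_u$ for $t$ different indices $u$ is at most
$$4^\nu(d\mu/\Gamma)^t\le4^\nu\Gamma^{-t/2}\le4^\nu e^{-2\nu}=o(1).$$
Let $\mathcal E$ be the event that this does not happen.

\emph{Step 3.} Suppose that $\mathcal E$ holds and that a set $V$ of $h\le M^2$ vertices induces minimum degree at least $\Delta$. Mark each vertex of $V$ independently with probability $1/(8t)$. The expected number of marked neighbors of a vertex is at least $8t$, so it has fewer than $t$ with probability at most $e^{-t}\le1/(8t)$. Let $A$ consist of the marked vertices and those with fewer than $t$ marked neighbors. Some outcome has $|A|\le h/(4t)$. Every vertex of $B=V\setminus A$ then has at least $t$ neighbors in $A$.

For any set $A$ of at most $M^2$ indices, define a set $F_A$ of partial assignments as follows. For each $t$-subset $I\subseteq A$ put $U_I=\bigcup_{u\in I}\rho_u$. If $U_I^*$ is small, include in $F_A$ all valid partial assignments contained in $U_I^*$. The set $F_A$ depends only on $(\rho_u)_{u\in A}$, and an independent $\rho$ belongs to it with probability at most $M^{2t}\mu/\Gamma$.

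For the sets $A$ and $B$ found above, $\rho_v\in F_A$ for every $v\in B$. Indeed, let $I$ consist of $t$ neighbors of $v$ in $A$. Their assignments are valid, so on $\mathcal E$ the set $U_I$ is not small. By Step 1, $U_I^*$ is small. By adjacency, $\rho_v$ is valid and contained in $U_I^*$.

For fixed disjoint sets $A$ and $B$, independence bounds the probability that $\rho_v\in F_A$ for all $v\in B$ by $(M^{2t}\mu/\Gamma)^{|B|}$. We sum over all pairs with given sizes $|A|\le h/(4t)$ and $|B|=h-|A|\ge h/2$. Since $\log d\le2\nu$, we have $d^{1/(4t)}\le\Gamma^{1/8}$. By \eqref{eq:sizes}, the sum is at most
$$d^{|A|}\big(d\mu M^{2t}/\Gamma\big)^{|B|}\le\Gamma^{h/8}\Gamma^{-h/4}=\Gamma^{-h/8}.$$
So (b) fails with probability at most $\Pr(\mathcal E^c)+\sum_{h\ge1}(h+1)\Gamma^{-h/8}=o(1)$.
\end{proof}

\subsection{From Graphs to Association Studies}

We now regard the vertices of $H$ as families, and its small cliques as variants shared by a few families.

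\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\ell=\lceil3/\zeta\rceil\ge4$, so that $\kappa=6\ell$. Given $\Phi$, construct $H$ with $k=\ell\lceil M^{2/\ell}\rceil$. Let $\lambda=\Delta^{\ell-1}=M^{o(1)}$, and define $f$ and $f_0$ by
$$f_0=\frac f{4\kappa^2},\qquad f=f_0+\frac{\ell}{d\lambda}.$$
Then $\ell/(d\lambda)\le f\le2\ell/(d\lambda)$. Introduce one SNP for each $\ell$-subset $e$ of the vertices, and a further set $S$ of $M$ SNPs. Thus $M'=\binom d\ell+M$. By \eqref{eq:sizes}, for large $m$ we have $Mf\le1$, $f\ge1/M'$ and $\log M'=O(p\nu)\le\log^2M$.

All genotypes will be $0$ or $1$. A case carries each variant independently with probability $f$. A control first chooses a uniform vertex $u$ as its family. It then carries the variants independently, with probabilities
$$q_{uj}=\begin{cases}
f_0&\text{if }j\in S,\\
f_0+\lambda^{-1}\mathbf 1\{u\in e\}&\text{if $j=e$ is a clique of $H$},\\
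f&\text{if $j=e$ is not a clique of $H$}.
\end{cases}$$
For $j\notin S$ the average of $q_{uj}$ over $u$ is $f$. Hence (R1) holds for every $H$.

\emph{Unsatisfiable formulas.} Suppose that $H$ satisfies Lemma~\ref{lem:graph}(b). We verify (R2). Let $|J|\le M$, let $J_1$ be the set of cliques in $J$, and put $J_2=J\setminus J_1$. The cliques in $J_1$ span at most $\ell M\le M^2$ vertices. Delete these vertices one at a time, always choosing one with fewer than $\Delta$ remaining neighbors among them. Charge each clique to the first of its vertices to be deleted. The number $h_u$ of cliques charged to $u$ satisfies $h_u\le\Delta^{\ell-1}=\lambda$, and $\sum_uh_u=|J_1|$.

Put $x_u=h_u/\lambda+\sum_{j\in J_2}P_0(j)$. Then $x_u\le2$ and $x_u\le\sum_{j\in J}q_{uj}$. So a control from family $u$ carries a variant in $J$ with probability at least $1-e^{-x_u}\ge x_u/3$. Averaging over $u$,
$$P_0(J)\ge\frac13\Big(\frac{|J_1|}{d\lambda}+\sum_{j\in J_2}P_0(j)\Big)\ge\frac1{6\ell}\sum_{j\in J}P_0(j).$$
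Among the cases the SNPs are independent and $Mf\le1$, so (R2) holds there too. The population therefore lies in $\mathcal R(M',M,f,\kappa)$, and it still does after any permutation of the SNPs.

\emph{Satisfiable formulas.} Condition on a graph $H$ that has a clique $Q$ of size $k$. Let $S'$ be the set of $\ell$-subsets of $Q$, so that $|S'|\ge(k/\ell)^\ell\ge M^2$. Sample a study $X$ with $n=\lceil M^{\alpha-\zeta}/f\rceil$, and let $T$ be the set of controls whose family lies in $Q$. Since $2/\ell\le2\zeta/3$,
$$\E|T|=\frac{nk}d\le2M^{\alpha-\zeta}\lambda\lceil M^{2/\ell}\rceil=o(M^\alpha).$$
Define $Y$ as in Lemma~\ref{lem:decoy}. Given the families of the controls, the entries of $Y$ are independent. At every SNP of $S\cup S'$ they are Bernoulli$(f)$ for the cases, Bernoulli$(f_0)$ for the controls outside $T$, and zero on $T$. Hence the lemma applies.

\emph{Deciding satisfiability.} Suppose that a mechanism $\K$ as in the theorem exists. Sample $H$, the study $X$ and a uniform permutation $\pi$, and test whether $|\K(\pi X)\cap\pi S|\ge\gamma M$. The test passes with probability at least $1/2-o(1)$ if $\Phi$ is unsatisfiable, and with probability $o(1)$ if $\Phi$ is satisfiable. Sampling with finite precision changes these probabilities by $o(1)$. A constant number of repetitions thus decides $\Phi$ with bounded error. The running time is polynomial in $d^\ell$, which is $2^{o(m)}$ by \eqref{eq:sizes}. This contradicts the randomized ETH.
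\end{proof}

Note that no problem of identifying $M$ SNPs can have a substantially larger gap. Any efficient non-private method that recovers $S$ can be run on $O(M\log M'/\epsilon)$ disjoint studies, and Algorithm~\ref{alg:rank} can be applied to the resulting vote counts. This is the sample-and-aggregate method~\cite{NRS}. Theorem~\ref{thm:main} shows that, under the randomized ETH, this generic conversion can be optimal up to a factor $M^\zeta$ and logarithms.

\section{Extended Work: Common Variants in Weak Linkage Disequilibrium}

The simulations in~\cite{USF} concern common variants. For these, dependence between SNPs is usually measured by covariances. Let $\theta_j$ be the minor allele frequency of SNP $j$ under $P_1$ minus that under $P_0$.

\begin{defn}
The class $\mathcal C(M',M,\beta)$ consists of the populations such that $|\theta_j|\ge\beta$ on a set $S$ of $M$ SNPs, all other SNPs are null, and under both $P_0$ and $P_1$ the covariance matrix of any $M$ genotypes has all eigenvalues at most $2$.
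\end{defn}

For small $\beta$ it is better to rank the differences in allele counts than the $\chi^2$-statistics. Part (b) of the next theorem is an analogue for selection of the exponential-time bound for sparse means in~\cite{GH}.

\begin{thm}\label{thm:commonupper}
Let $M\beta^2\le1$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:rank}, applied to the absolute differences between the allele counts of cases and controls, recovers $\mathcal C(M',M,\beta)$ if $N\ge C\big(\beta^{-2}+M/(\epsilon\beta)\big)\log M'$.
\item[(b)] An $\epsilon$-differentially private mechanism, with no bound on its running time, recovers this class if $N\ge C\log M'/(\epsilon\beta^2)$.
\end{enumerate}
\end{thm}

\begin{proof}
The difference in counts has mean $N\theta_j$ and sensitivity $2$. With probability at least $0.98$, all sampling errors are $O(\sqrt{N\log M'})$ and all noise terms are $O(M\log M'/\epsilon)$. This proves (a).

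For (b), let $z_i$ be half the difference between the genotype vectors of the $i$th case and the $i$th control. Put $\psi(x)=\max\{-1,\min\{1,x\}\}$. For $s\in\{-1,0,1\}^{M'}$ with $M$ nonzero entries, let $s_J$ be its restriction to $J$ and define
$$D(s)=\max_{J\subseteq\operatorname{supp}s}\ \sum_{i=1}^n\psi\Big(\frac\beta2\Big(\frac{\beta|J|}2-\langle z_i,s_J\rangle\Big)\Big).$$
This score has sensitivity at most $2$. Draw $s$ by the exponential mechanism and return its support.

If $|J|=h\le M$, then $\langle z_i,s_J\rangle$ has variance at most $h$. Let $Z$ be centered with variance at most $h$, and put $x=(\beta/2)(\beta h/2+Z)$. Then $\E x=\beta^2h/4$ and $\E x^2\le\beta^2h/2$. Since $\psi(x)\ge x-x^2/4$ and $|\psi(x)|\le|x|$,
$$\E\psi(x)\ge\beta^2h/8,\qquad \E\psi(x)^2\le\beta^2h/2.$$
By Bernstein's inequality, a sum of $n$ independent copies of $\psi(x)$ is at least $n\beta^2h/16$ except with probability $\exp(-cn\beta^2h)$.

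The function $\psi$ is odd and nondecreasing, and there are at most $(2M')^h$ signed sets of size $h$. So with probability at least $0.99$, the following holds for all signed sets. The sum in the definition of $D$ is at most zero if $\langle\theta,s_J\rangle\ge\beta h$, and it is at least $n\beta^2h/16$ if $\langle\theta,s_J\rangle\le0$. The sign vector of $\theta$ thus has score zero. A vector $s$ with $h$ nonzero entries that disagree with it has score at least $n\beta^2h/16$, and there are at most $(2M'^2)^h$ such vectors. We conclude as in Theorem~\ref{thm:joint}.
\end{proof}

The matching lower bound uses an average-case assumption, the \emph{bipartite planted clique conjecture} of Brennan and Bresler~\cite[Conjecture 2.3]{BB}. Let $B$ be a $d\times d'$ matrix of independent fair bits, with $d$ and $d'$ polynomially related. In the planted version, the entries in $r$ random rows and $k$ random columns are set to one where these rows and columns meet. The conjecture states that if $r=o(\sqrt d)$ and $k=o(\sqrt{d'})$, then no randomized polynomial-time test distinguishes the two versions with constant advantage.

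\begin{thm}\label{thm:commonlower}
Assume the bipartite planted clique conjecture. Fix $\epsilon,\gamma\in(0,1]$ and rational numbers $b\in(1/2,1)$ and $\zeta\in(0,1)$, and put $\beta=M^{-b}$. No polynomial-time $\epsilon$-differentially private mechanism $\gamma$-recovers $\mathcal C(M^3,M,\beta)$ from $N=2\lceil M^{1-\zeta}/\beta\rceil$ individuals for all sufficiently large $M$. This remains true if all allele frequencies are restricted to $[0.2,0.3]$.
\end{thm}

\begin{proof}
Choose a rational $\xi\in(0,\zeta)$ with $2b-3\xi>1$, and put
$$d=\lceil M^{2b-3\xi}\rceil,\quad d'=M^3-M,\quad r=\lceil M^{b-2\xi}\rceil,\quad k=\lceil M^{5/4}\rceil,\quad \omega=2\beta d/r=O(M^{-\xi}).$$
The conjecture applies to these parameters. Given $B$, append a set $S$ of $M$ columns of fresh fair bits. Let $G_{uj}$ be independent geometric variables with $\Pr(G_{uj}=i)=2^{-i-1}$ for $i\ge0$, and put $W_{uj}=B_{uj}(1+G_{uj})$. If $B_{uj}$ is a fair bit, $W_{uj}$ has the same geometric distribution. If $B_{uj}$ is planted, this distribution is shifted by one. Define
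$$q_{uj}=\min\Big\{1,\tfrac14+\omega W_{uj}\Big\},\qquad
\bar q_j=\min\Big\{1,\tfrac14+\frac\omega d\Big(\sum_uW_{uj}+r\mathbf 1\{j\in S\}\Big)\Big\}.$$
A control chooses a uniform row $u$ as its family. Its genotype at SNP $j$ is the sum of a Bernoulli$(1/4)$ and a Bernoulli$(q_{uj})$ variable. For a case we use $\bar q_j$ in place of $q_{uj}$. All Bernoulli variables are independent given $W$ and the families.

Suppose first that nothing is planted. With probability $1-o(1)$, all $W_{uj}$ are at most $\log^2M$. Then no truncation occurs, all allele frequencies are $1/4+o(1)$, the SNPs outside $S$ are null, and $\theta_j=\beta$ on $S$. The covariance matrix of the cases is diagonal with entries at most $1/2$. That of the controls is such a matrix plus $\omega^2$ times the covariance matrix of a uniform row of $W$.

To bound the last term, truncate the entries of $W$ at $\log^2M$ and subtract their common mean. By~\cite[Theorem 4.4.5]{Vershynin}, a $d\times M$ matrix with independent centered entries bounded by $L$ has norm at most $CL(\sqrt d+\sqrt M+x)$ except with probability $2e^{-x^2}$. Take $x=\sqrt d$ and a union bound over at most $M^{3M}=e^{o(d)}$ sets of columns. With probability $1-o(1)$, the last term has norm $O(\omega^2\log^4M)=o(1)$ on every set of $M$ SNPs. So the population lies in $\mathcal C(M^3,M,\beta)$.

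Suppose next that rows $Q$ and columns $S'$ are planted, and condition on $Q$ and $S'$. Let $T$ be the set of controls whose family lies in $Q$. Then $\E|T|=nr/d=O(M^{1-\zeta+\xi})=o(M)$. Column $j$ of the data set $Y$ in Lemma~\ref{lem:decoy} depends on $W$ only through
$$(W_{uj})_{u\notin Q}\qquad\text{and}\qquad\sum_{u\in Q}W_{uj}+r\mathbf 1\{j\in S\}.$$
These have the same joint distribution for $j\in S$ and for $j\in S'$. In both cases the first is a vector of independent geometric variables, and the second is $r$ plus a sum of $r$ further ones. The columns are independent given the families, so Lemma~\ref{lem:decoy} applies with $\alpha=1$.

Given a mechanism as in the theorem, the test $|\K(\pi X)\cap\pi S|\ge\gamma M$ therefore passes with probability at least $1/2-o(1)$ without planting, and with probability $o(1)$ with planting. It can be implemented in polynomial time with an additional error $o(1)$. This contradicts the conjecture.
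\end{proof}

\section{Conclusion}

We have examined whether a joint analysis can improve on the noisy ranking of~\cite{USF}. For the rare variants of Definition~\ref{def:rare}, it removes the factor $M$ from the sample size. Under the randomized ETH, however, no polynomial-time $\epsilon$-differentially private mechanism saves more than a factor $M^\zeta$ and logarithms over the whole class with $\kappa=6\lceil3/\zeta\rceil$. This covers any efficient multi-stage or regression-based procedure whose released list is $\epsilon$-differentially private. Within this class, an efficient mechanism can avoid the factor $M$ by allowing a positive $\delta$, at a cost that grows like $\log(1/\delta)$. Under the bipartite planted clique conjecture, noisy ranking of allele counts is likewise nearly optimal for common variants with effects $M^{-b}$, $1/2<b<1$.

These lower bounds do not say that every study is hard. In the populations of Section 4, the case and control frequencies of an associated variant differ by a large constant factor, and $M'$ and $1/f$ are slightly superpolynomial in $M$. In both constructions each null SNP has the same distribution in cases and controls, but the dependence between SNPs differs between the two groups. We leave open whether the nearly linear gap persists when the null SNPs have the same joint distribution in both groups, and whether Theorem~\ref{thm:commonlower} also follows from the ETH.

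\end{document}
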